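# Delayed Wild Bootstrap Inference for Nonparametric Trends: Finite-Sample Validity under Symmetric Autoregressive Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a wild bootstrap for a smooth trend whose level is guaranteed in finite samples although the serial dependence is unknown. The guarantee covers two classes of errors. The first consists of sign-symmetric Markov chains that satisfy a reflection inequality; these may be nonlinear, time-varying, arbitrarily persistent and arbitrarily heteroskedastic. The second consists of linear autoregressions of bounded order with bounded coefficients and independent, symmetric, unimodal innovations. Observations may be missing in any exogenous pattern. The multipliers are random signs whose switches are delayed in a least favorable way. The resulting tests are valid for every value of the tuning parameter. So are confidence bands over the whole sample, given bounds on the trend and its second derivative. For sub-Gaussian linear errors with memory length $L\le n^{1-\delta}$, under conditions on the density of observations and the frequency of large errors, the guarantee costs nothing to first order. Suitably tuned, undersmoothed bands with nondegenerate variance have exact limiting coverage, and a band that chooses its own bandwidth and block length attains the minimax width $(L\log n/n)^{2/5}$.

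## 1 Introduction

Long environmental records are persistent, heteroskedastic and incomplete. A confidence band for their trend has to separate real change from a long run of errors of one sign. Bühlmann (1998) and Wu and Zhao (2007) give asymptotic bands under serial dependence. Friedrich, Smeekes and Urbain (2020) accommodate missing data with the autoregressive wild bootstrap (AWB) of Smeekes and Urbain (2014), a relative of the dependent wild bootstrap of Shao (2010). It multiplies the residuals by an AR(1) process with parameter $\gamma$ and needs no imputation. Recent methods for online trend inference (Nagler, Brock and Palm, 2026) and for partially observed functional series (Bastian and Kutta, 2026) also rest on large-sample approximations.

Friedrich et al. leave the choice of $\gamma$ open, and their theory covers only shrinking neighborhoods of finitely many dates. Their simulations show a more serious problem. With AR(1) errors with coefficient 0.5 and bandwidth 0.06, no method and no tuning parameter in their Table 3 gives a nominal 95% band more than 53% coverage. What one would like is a band whose validity depends neither on the tuning nor on the persistence of the errors.

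Over all short-memory processes no useful band of this kind exists (Pötscher, 2002). Finite-sample results for smaller classes take three main forms. Sign flipping is exact for independent symmetric errors (Efron, 1969; Csáji, Campi and Weyer, 2015). With a parametric dependence model one can maximize a p-value over the parameter (Dufour, 1990, 2006; Picchetti, 2026). With Gaussian errors one can calibrate against the worst covariance matrix in a given family (Pötscher and Preinerstorfer, 2018; Müller and Watson, 2022). We know of no finite-sample method that leaves both the dynamics and the distributions nonparametric, requires no bound on persistence, and is asymptotically as precise as a method that knows the covariances.

This paper provides one, starting from an observation about the AWB. Let $z_t$ be a centered Gaussian AR(1) process with coefficient $\rho\ge0$ and innovation variance $\varsigma^2$. Given $|z_1|,\dots,|z_n|$, the signs form a Markov chain with one-step correlations

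$$\gamma_t=\tanh\left(\rho|z_{t-1}z_t|/\varsigma^2\right).$$

Thus the errors are themselves an AWB draw, with multipliers $\pm1$ and a different unknown parameter at every date. Such a chain keeps its sign until a hidden renewal, at which it tosses a fair coin. We cannot see the renewals, but every change of sign is one. Hence a renewal lies between any date and the next change of sign. If each switch of the bootstrap multiplier may be delayed up to that point, then one of the possible delays gives an exact randomization test, and the least favorable delay gives a valid one. No $\gamma_t$ has to be estimated.

Our results are as follows.

1. The delayed bootstrap controls size for every sample size, statistic and tuning parameter (Theorem 1). The errors may be a symmetric Markov chain satisfying a reflection inequality, or a linear autoregression with symmetric unimodal innovations (Assumption 2). Missingness may follow any exogenous pattern.
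2. For the Markov class there is a closed form. A positively weighted sum, normalized by its sums over runs of equal sign, has sub-Gaussian tails. The normalizer overstates the variance by a factor of at most three on average (Theorem 2).
3. Given bounds on the trend and its second derivative, we obtain whole-sample bands with finite-sample coverage (Theorem 3). As all bandwidths and block lengths are valid, the data may choose among them.
4. Suppose the errors are sub-Gaussian and linear, observations have positive density, and large errors occur often enough. Then suitably tuned bands match the width of the band with known covariances to first order. With undersmoothing and nondegenerate variances, their coverage is asymptotically exact (Theorem 4). The automatic band attains the minimax rate for every memory length up to $n^{1-\delta}$ (Theorem 5).

Several ingredients are borrowed. The hidden renewals come from the cluster representation of spin systems (Swendsen and Wang, 1987; Edwards and Sokal, 1988), in the reflection form of Wolff (1989). Taking a least favorable p-value follows Dufour (2006). Adding a remainder for estimated residuals follows the approach of Arlot, Blanchard and Roquain (2010) for independent data; see also Zinovev (2026). Bias is treated as in Armstrong and Kolesár (2020). The threshold bootstrap (Park and Willemain, 1999) and the regenerative bootstrap (Bertail and Clémençon, 2006) also use data-determined blocks, and Canay, Romano and Shaikh (2017) flip the signs of fixed blocks, all with asymptotic justifications. The new step is to bracket an unobserved, exactly invariant partition by observable dates.

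Section 2 states the model and Section 3 the procedures. Sections 4 and 5 contain the finite-sample and the asymptotic theory, and Section 6 concludes. Proofs are in Appendix A.

We write $v\circ v'$ for the entrywise product of vectors and $|v|$ for the vector of absolute values. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between occurrences.

## 2 Trend Model with Missing Data

The series is

$$y_t=m(t/n)+z_t,\qquad t=1,\dots,n.$$

Let $D=(D_t)$ indicate the observed dates $t_1<\dots<t_N$, and put $\tau_i=t_i/n$, $Y_i=y_{t_i}$ and $Z_i=z_{t_i}$.

**Assumption 1.** *The trend $m$ is twice continuously differentiable on $[0,1]$, with $|m|\le M_0$ and $|m''|\le M_2$ for known positive constants $M_0$ and $M_2$.*

**Assumption 2.** *One of the following holds.*

*(a) $z_t=\sigma_tu_t$, where $u$ is a Markov chain, $u_1$ has a symmetric density, and the transition densities satisfy*

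$$f_t(x,x')=f_t(-x,-x'),\qquad f_t(x,x')\le f_t(x,-x')\ \text{ whenever }xx'<0.\tag{1}$$

*The scales $\sigma_t>0$ and the indicators $D_t$ are arbitrary functions of $|u_1|,\dots,|u_n|$ and of random elements independent of $u$.*

*(b) $z_t=\sum_{j=1}^p\phi_jz_{t-j}+e_t$ for $t>p$, where $\sum_j|\phi_j|\le\Lambda$ and only $p$ and $\Lambda$ are known. The law of $(z_1,\dots,z_p)$ is symmetric about the origin. The $e_t$ are independent of each other and of these initial values, and have symmetric unimodal densities $\varphi_t$. The pattern $D$ is independent of $z$.*

Assumption 1 is needed only for bands. Honest bands require some smoothness bound even under independence (Low, 1997).

The reflection inequality in (1) says that the chain is at least as likely to move to a point on its own side of zero as to the mirror image of that point. It holds for

$$u_t=\mu_t(u_{t-1})+\varsigma_t(u_{t-1})\epsilon_t$$

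if the $\epsilon_t$ are independent with symmetric unimodal densities, $\varsigma_t$ is even and positive, and $\mu_t$ is odd with $x\mu_t(x)\ge0$. All these functions may be unknown and different at every date. In particular, (a) contains AR(1) processes with arbitrary coefficients $\rho_t\ge0$, including unit and explosive roots. No moment, mixing or stationarity condition is imposed. The Gaussian designs of Friedrich et al. (2020) with independent or positively autoregressive errors all satisfy (a).

Part (b) allows higher orders and negative dependence. The coefficients are constant, but the innovation laws may change arbitrarily. The choice $\Lambda=2^p$ covers every nonexplosive autoregression of order at most $p$.

## 3 Inference on Trends

### 3.1 Estimation of the Trend Function

Fix a bandwidth $h$. Let $G$ be the grid of $\lceil h^{-1}\log n\rceil+1$ equally spaced points from 0 to 1, with mesh $g$. For $\tau\in G$ let $\hat m(\tau)=a(\tau)'Y$ be the local linear estimator with Epanechnikov kernel. The weights depend only on $D$ and reproduce linear functions. Put

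$$b(\tau)=\frac{M_2}{2}\sum_{i}|a_i(\tau)|(\tau_i-\tau)^2+\frac{M_2g^2}{8}.$$

The first term bounds the smoothing bias, and the second bounds the error of interpolating $m$ between grid points. Functions on $G$ are extended to $[0,1]$ by linear interpolation. If some weights are undefined for lack of data, the bands below are taken to be the real line.

### 3.2 Delayed Wild Bootstrap

A *corridor* is a set of bounds $\underline m_i\le\overline m_i$ meant to contain $m(\tau_i)$. To test $m=m_0$ we use $\underline m_i=\overline m_i=m_0(\tau_i)$. For bands the default is $[-M_0,M_0]$.

Each index $r\in\{2,\dots,N\}$ receives a *deadline* $d(r)\ge r$.

**Rule (a).** Under Assumption 2(a), $d(r)$ is the first $i\ge r$ such that one of $Y_{r-1},\dots,Y_i$ lies strictly above the corridor and another lies strictly below it. For a test, this is the next change of sign of the null residuals.

**Rule (b).** Under Assumption 2(b), call a multiple $t$ of $p$ *complete* if the window $t-p+1,\dots,t+p$ is fully observed. For $k=1,\dots,p$ put

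$$U_k=\sum_{j=k}^p\phi_jz_{t+k-j},\qquad V_k=z_{t+k}-\sum_{j=1}^{k-1}\phi_jz_{t+k-j}.\tag{2}$$

A complete $t$ *certifies* $\phi$ if $U_kV_k\le0$ for all $k$ and all error values compatible with the data and the corridor. Then $d(r)$ is the first $i\ge r$ such that every $\phi$ with $\sum|\phi_j|\le\Lambda$ is certified by some $t$ with $t_r\le t+1\le t_i$.

In both rules $d(r)=N+1$ if no such $i$ exists. Later deadlines preserve all finite-sample guarantees. Hence the later of the two rules protects against both parts of Assumption 2.

Next choose *proposals* $2\le r_1<\dots<r_K\le N$, independently of everything else given $D$. Including each $i$ independently with probability $1-\gamma^{t_i-t_{i-1}}$ corresponds to the AWB with multipliers $\pm1$. The choice $r_k=1+k\ell$ corresponds to blocks of length $\ell$. The proposals are held fixed across bootstrap replications.

A *schedule* is a nondecreasing integer vector $\pi$ with $r_k\le\pi_k\le d(r_k)$. Set $\pi_0=1$ and $\pi_{K+1}=N+1$. For $v\in\mathbb R^N$ define the block sums and the seminorm

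$$S_k^\pi(v)=\sum_{\pi_k\le i<\pi_{k+1}}v_i,\qquad\|v\|_\star=\max_\pi\Big(\sum_{k=0}^KS_k^\pi(v)^2\Big)^{1/2}.$$

The undelayed vector $r=(r_k)$ is always a schedule.

**Algorithm 1 (Delayed Wild Bootstrap).** The inputs are a statistic $T$, which may depend on $D$, and a residual vector $v$.

1. Compute the deadlines of the proposals.
2. For $j=1,\dots,B$, draw independent fair signs $\nu_0^j,\dots,\nu_K^j$.
3. For a schedule $\pi$, put $\xi_i^{j,\pi}=\nu_k^j$ when $\pi_k\le i<\pi_{k+1}$.
4. Return $T_j^*=\max_\pi T(\xi^{j,\pi}\circ v)$ for $j=1,\dots,B$.

To test $m=m_0$, take $v_i=Y_i-m_0(\tau_i)$ and report

$$\hat p=\frac{1+\#\{j:T_j^*\ge T(v)\}}{B+1}.$$

**Remark 1.** The quantities $\sum_k\nu_kS_k^\pi(v)$ and $\sum_kS_k^\pi(v)^2$ are sums of terms that involve only consecutive entries of $\pi$. Their extremes can therefore be found by dynamic programming. So $\|v\|_\star$ is computable in polynomial time, and so is $T_j^*$ when $T$ is a maximum of polynomially many absolute linear forms.

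### 3.3 Bootstrap Confidence Bands

Let $\hat Z_i=Y_i-\hat m(\tau_i)$. No second bandwidth is needed.

**Algorithm 2 (Simultaneous Bands).**

1. Define a constant $\lambda$ and a function $q$ on $G$ in one of two ways.
   - *Bootstrap band.* Put $\beta=\alpha/n$ and $\lambda=\sqrt{2\log(2B|G|/\beta)}$. Run Algorithm 1 on $\hat Z$ with $T(v)=\max_{\tau\in G}|a(\tau)'v|$. Let $q$ be the $k_0$-th smallest $T_j^*$, where $k_0=\lceil(1-\alpha+\beta)(B+1)\rceil$. Set $q=\infty$ if $k_0>B$.
   - *Variable-width band.* Put $\lambda=\sqrt{2\log(2|G|/\alpha)}$ and $q(\tau)=\lambda\|a(\tau)\circ\hat Z\|_\star$.
2. Compute $\theta=\lambda\max_{\tau\in G}\big\||a(\tau)|\big\|_\star$.
3. Report $\hat m(\tau)\pm w(\tau)$ on $[0,1]$, where $w=\infty$ if $\theta\ge1$, and otherwise

$$w(\tau)=b(\tau)+q(\tau)+\frac{\theta}{1-\theta}\max_{G}(b+q).$$

The last term pays for the use of estimated residuals.

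For $n\ge8$, let $\mathcal T$ be the set of pairs $(h,\ell)$ of powers of two with $n^{-1/3}\le h\le1/2$ and $1\le\ell\le n$. The *automatic band* is the intersection over $\mathcal T$ of the variable-width bands with $r_k=1+k\ell$, each computed at level $\alpha/|\mathcal T|$.

## 4 Finite-Sample Theory

The results of this section hold for every $n$ and $B$ and for every choice of proposals.

**Theorem 1.** *Let Assumption 2 hold with $m=m_0$, and use the corridor $\{m_0\}$.*

*(i) For every measurable statistic $T$ and every $\alpha$, $\ \mathbb P(\hat p\le\alpha)\le\alpha$.*

*(ii) For every weight vector $a$ that depends only on $D$, and every $x>0$,*

$$\mathbb P\big(|a'Z|>x\|a\circ Z\|_\star\big)\le2e^{-x^2/2}.$$

A poor choice of $\gamma$ or $\ell$ can therefore cost power, but not size. Since no smoothness is used, the theorem applies to any hypothesized mean, such as a linear or broken trend. Under Assumption 2(a), proposing every index leads to a statistic with no tuning parameter.

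**Theorem 2.** *Let Assumption 2(a) hold, and let $a$ have nonnegative entries that depend only on $D$. Let $R_1,R_2,\dots$ be the sums of $a_iZ_i$ over the successive runs of equal sign of $Z$.*

*(i) For every $x>0$,*

$$\mathbb P\Big(|a'Z|>x\sqrt{\textstyle\sum_jR_j^2}\Big)\le2e^{-x^2/2}.$$

*(ii) For $0\le\gamma\le1$ put $\hat\Omega_\gamma=\sum_{j,k}\gamma^{|j-k|}R_jR_k$, with $0^0=1$. If $a'Z$ has finite variance, then*

$$\operatorname{Var}(a'Z)\le\mathbb E\hat\Omega_\gamma\le\frac{3-\gamma}{1+\gamma}\operatorname{Var}(a'Z).$$

Here $\hat\Omega_\gamma$ is the variance of an AWB whose multiplier advances only when the errors change sign. On the calendar clock, the bias of the AWB variance depends on the unknown persistence and can be severely negative. On the clock of sign changes, with the null imposed, it is never negative and its relative size has a bound that depends on $\gamma$ alone. For $\gamma=0.9$ the bound is below 11%.

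**Theorem 3.** *Let Assumptions 1 and 2 hold. With the default corridor, both bands of Algorithm 2 and the automatic band satisfy*

$$\mathbb P\big(m(\tau)\text{ lies in the band for all }\tau\in[0,1]\big)\ge1-\alpha.$$

*With a data-dependent corridor, the probability that the corridor contains $m$ but the band does not is at most $\alpha$.*

**Remark 2.** The event on which the proof establishes coverage does not involve the corridor. A band can therefore serve as a new corridor, and the algorithm can be repeated with the same proposals and signs at no cost in level. A crude preliminary band may also replace $[-M_0,M_0]$, at the cost of its error probability. This matters in practice, since deadlines are long when the corridor is wide relative to the errors.

The next result shows that neither a moving average term nor asymmetry can be admitted without restriction. The arguments are of the type used by Pötscher (2002) and Bahadur and Savage (1956).

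**Proposition 1.** *Let $\alpha<1/2$ and let no data be missing. Suppose that a band has coverage at least $1-\alpha$ for every $n$, every constant trend in $[-M_0,M_0]$, and every error process in one of the following classes:*

*(i) stationary Gaussian ARMA(1,1) processes with mean zero;*

*(ii) stationary Markov chains with mean zero and nonnegative autocorrelations.*

*Then there is a constant trend in $[-M_0,M_0]$ for which, under standard Gaussian white noise, the maximal width does not tend to zero in probability.*

## 5 Asymptotic Theory

We now ask what the guarantee costs. The error process may change with $n$, and the corridor is the default one.

**Assumption 3.** *$z_t=\sum_{j\ge0}\psi_{t,j}\epsilon_{t-j}$, where the $\epsilon_t$ are independent with mean zero, unit variance and $\mathbb Ee^{\epsilon_t^2/C}\le2$. The coefficients are deterministic and satisfy*

$$|\psi_{t,j}|\le CL^{-1/2}(1+j/L)^{-3},\qquad1\le L\le n^{1-\delta},$$

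*for some fixed $\delta>0$. The pattern $D$ is independent of $(\epsilon_t)$.*

**Assumption 4.** *With probability tending to one, every $\lceil\sqrt n\rceil$ consecutive dates contain at least $c\sqrt n$ observations.*

**Assumption 5.** *With probability tending to one, $d(r)-r\le\bar d:=\lceil L\log^2n\rceil$ for all $r$.*

The number $L$ measures the memory and is not used by the automatic band. Causal ARMA errors with sub-Gaussian innovations and bounded deterministic volatility have $L=1$. The unit-variance Gaussian AR(1) process with coefficient $1-1/L$ satisfies Assumption 3 for every admissible $L$. Assumption 5 is a condition on large errors, and the following result gives two sufficient conditions for it.

**Proposition 2.** *Under Assumptions 1 and 3, Assumption 5 holds in each of these cases.*

*(i) Rule (a) is used, and the errors are Gaussian with variances bounded away from zero.*

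*(ii) Rule (b) is used, Assumption 2(b) holds and $L=1$. The densities $\varphi_t$ are bounded away from zero on compact sets, uniformly in $t$ and $n$. With probability tending to one, every $\bar d$ consecutive observations contain at least $c\log^2n$ disjoint complete windows.*

A homogeneous Markov chain $D$ with transition probabilities in $(0,1)$ meets the conditions on the pattern in Assumption 4 and in (ii).

Put $\omega^2=L/(nh)$ and $s(\tau)^2=\operatorname{Var}(a(\tau)'Z\mid D)$.

**Theorem 4.** *Let Assumptions 1 and 3–5 hold. Let $r_k=1+k\ell$, and suppose that for some fixed $\eta>0$*

$$n^{-1/3}\le h\le1/2,\qquad n^\eta\sqrt{Lnh}\le\ell\le n^{-\eta}nh.\tag{3}$$

*(i) The variable-width band, at level $\alpha$ or $\alpha/|\mathcal T|$, satisfies*

$$\max_{\tau\in G}\Big|w(\tau)-b(\tau)-\sqrt{2\log(1/h)}\,s(\tau)\Big|=o_p\big(h^2+\omega\sqrt{\log n}\big).$$

*(ii) Suppose that $\min_Gs(\tau)\ge c\omega$ with probability tending to one, that $B\to\infty$ and that $B\le n^C$. Then the whole-sample coverage of the bootstrap band is at least $1-\alpha-o(1)$. If also $h^2\le n^{-\eta}\omega$, it converges to $1-\alpha$.*

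The expression in (i) is the usual first-order half-width of a bias-aware Gaussian band with known covariances. The lower bound on $s(\tau)$ in (ii) holds when $L=1$ and the covariance eigenvalues are bounded away from zero. By the Gauss–Markov theorem, it also holds for the AR(1) process above.

Theorem 4 does not use Assumption 2. The bootstrap band thus remains asymptotically valid for moving average or skewed errors that meet its conditions. Condition (3) asks for blocks longer than $\sqrt{nh}$, whereas Friedrich et al. (2020) require $\ell=o(\sqrt{nh})$. The automatic band makes it unnecessary to find this range.

**Theorem 5.** *(i) Under Assumptions 1 and 3–5, the automatic band has maximal width*

$$O_p\big((L\log n/n)^{2/5}\big).$$

*(ii) Let $\alpha<1/2$ and let no data be missing. Let $z$ be the stationary Gaussian AR(1) process with unit variance and coefficient $1-1/L$, where $1\le L\le n^{1-\delta}$. Consider any band with coverage at least $1-\alpha$ for all trends in Assumption 1, even one that uses the law of $z$. When $m=0$, its maximal width is at least $c(L\log n/n)^{2/5}$ with probability at least $1-2\alpha-o(1)$.*

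Together, Theorems 3 and 5 give a single band that is valid in finite samples throughout Assumption 2(a) and is rate-optimal for Gaussian AR(1) errors from white noise to nearly integrated noise.

**Remark 3.** Assumption 5 cannot simply be dropped. Let $\epsilon_t$ be independent and uniform on $[-1,1]$, let $\xi$ be an independent fair sign, and let $1<\mu\le M_0$. The process $z_t=\xi(\mu+\epsilon_t)$ satisfies Assumption 2(a). Hence, when the data are $\mu+\epsilon_t$, a valid band excludes the zero trend with probability at most $2\alpha$. Within this class, a level that the series never crosses cannot be ruled out.

## 6 Conclusion

Under Assumption 2, the tuning parameter of a dependent wild bootstrap need not affect its validity. Delaying the switches of the multiplier gives finite-sample tests and, with bounds on the trend, whole-sample bands. Under the conditions of Section 5, these lose nothing to first order.

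The finite-sample guarantee does require symmetry and an autoregressive structure. The width results are asymptotic, and the constants in Proposition 2 deteriorate quickly with the order $p$ and with the ratio of $M_0$ to the error scale. With few sign changes per kernel window the bands are wide or infinite. We have not studied their width numerically, and the construction of good preliminary corridors is the most useful next step.

## Appendix A: Technical Results

### A.1 Auxiliary lemmas

Cutting an interval of integers just before each element of a set divides it into subintervals, which we call *spells*.

**Lemma A.1.** *Under Assumption 2 there is, on an enlarged probability space, a random set $H\subset\{2,\dots,N\}$ whose spells in $\{1,\dots,N\}$ have the following properties.*

*(i) Given $(H,D)$, the law of $Z$ is unchanged if any collection of spells is multiplied by $-1$.*

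*(ii) Whenever the corridor contains $m$, the interval $[r,d(r)]$ meets $H\cup\{N+1\}$ for every $r$.*

*(iii) Under Assumption 2(a), $Z$ has constant sign on each spell.*

**Proof of Lemma A.1.** Consider a Markov chain $X_1,\dots,X_J$ in $\mathbb R^p$ with symmetric initial law and transition densities $f_j(x,x')=f_j(-x,-x')$. Given the chain, put each $j\ge2$ into a set $H_0$ independently, with probability

$$\min\{1,\ f_j(X_{j-1},-X_j)/f_j(X_{j-1},X_j)\}.$$

With respect to the law of $X_1$, Lebesgue measure and counting measure, $(X,H_0)$ has density

$$\prod_{j\in H_0}\min\{f_j(x_{j-1},x_j),f_j(x_{j-1},-x_j)\}\prod_{j\notin H_0}\big(f_j(x_{j-1},x_j)-f_j(x_{j-1},-x_j)\big)_+.$$

A factor in the first product is even in each argument separately. A factor in the second is unchanged when both arguments change sign. Thus, given $H_0$, the law of $X$ is invariant under sign changes of the spells of $H_0$. Moreover, almost surely,

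$$f_j(X_{j-1},-X_j)\ge f_j(X_{j-1},X_j)\ \Longrightarrow\ j\in H_0.\tag{A.1}$$

Under (a), take $X=u$. Sign changes leave $|u|$ fixed, and hence also $\sigma$ and $D$. So the invariance holds for $z$ given $(H_0,D)$. By (1) and (A.1), every change of sign of $z$ starts a new spell.

Under (b), extend the series with unobserved terms to a length divisible by $p$, and take $X_j=(z_{(j-1)p+1},\dots,z_{jp})$. With $t=(j-1)p$ and the notation (2),

$$f_j(X_{j-1},X_j)=\prod_{k=1}^p\varphi_{t+k}(V_k-U_k),\qquad f_j(X_{j-1},-X_j)=\prod_{k=1}^p\varphi_{t+k}(V_k+U_k).$$

If $U_kV_k\le0$, then $|V_k+U_k|\le|V_k-U_k|$. By unimodality and (A.1), a spell starts at date $t+1$ whenever this holds for all $k$ at the true $\phi$ and $z$.

In both cases, put $i\in H$ if the dates $t_{i-1}$ and $t_i$ lie in different calendar spells. Each spell of $H$ is the observed part of one calendar spell, which gives (i) and (iii).

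For (ii), assume $d(r)\le N$, as otherwise there is nothing to prove. Under rule (a), the errors $Z_{r-1},\dots,Z_{d(r)}$ take both signs, so (iii) applies. Under rule (b), the true $\phi$ is certified by some $t$ with $t+1=t_i$ and $r\le i\le d(r)$. The true errors are compatible with the corridor and $t$ is observed, so $i\in H$. ∎

For the next lemma put $W=nh$ and $\varepsilon_n=n^{-\eta/3}$. Write $S^\pi_\tau$ for the vector $(S_k^\pi(a(\tau)\circ Z))_k$ and $\Sigma=\operatorname{Cov}(Z\mid D)$.

**Lemma A.2.** *Under Assumptions 3–5 and (3), with $r_k=1+k\ell$, the following hold with probability tending to one, for all $\tau,\tau'\in G$ and all schedules $\pi$:*

1. *$b(\tau)\le Ch^2$, $\ s(\tau)\le C\omega$ and $|a(\tau)'Z|\le C\omega\sqrt{\log n}$;*
2. *$\big\||a(\tau)|\big\|_\star\le Cn^{-\eta/2}$;*
3. *$\|S^r_\tau\|_\infty\le\varepsilon_n\omega$ and $\|S^\pi_\tau-S^r_\tau\|_1\le\varepsilon_n\omega$;*
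4. *$|\langle S_\tau^r,S_{\tau'}^r\rangle-a(\tau)'\Sigma a(\tau')|\le\varepsilon_n\omega^2$.*

**Proof of Lemma A.2.** Condition on a pattern as in Assumption 4. Condition (3) gives $W\ge Ln^{4\eta}$ and $\ell\ge Ln^{3\eta}$, so $\bar d\le\ell$ for large $n$.

Within distance $h/2$ of $\tau$ there are two subintervals of $[0,1]$ of length $h/8$ that are $h/4$ apart. Each contains at least $cW$ observations. The normalized local linear design matrix therefore has eigenvalues bounded below. It follows that $|a_i(\tau)|\le C/W$, with support on at most $2W+1$ consecutive observations.

Assumption 3 and $|t_i-t_j|\ge|i-j|$ give $|\Sigma_{ij}|\le C(1+|i-j|/L)^{-3}$, so $\|\Sigma\|\le CL$. Every form $v'Z$ is thus sub-Gaussian with parameter $C\sqrt L\|v\|_2$. By a union bound, with probability tending to one,

$$\Big|\sum_{i\in I}a_i(\tau)Z_i\Big|\le\frac{C\sqrt{L\min(|I|,W)\log n}}{W}\tag{A.2}$$

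for all $\tau\in G$ and all index intervals $I$. This gives part 1 and the first bound in part 3.

By Assumption 5, the blocks of any schedule have at most $2\ell$ elements. Hence $\sum_kS_k^\pi(|a(\tau)|)^2\le C\ell/W$, which is part 2.

The vectors $S_\tau^\pi$ and $S_\tau^r$ differ only through sums over the intervals $[r_k,\pi_k)$. Each has at most $\bar d$ elements, and at most $CW/\ell$ of them meet the support of $a(\tau)$. By (A.2) and (3),

$$\|S^\pi_\tau-S^r_\tau\|_1\le C\sqrt{L\bar d\log n}\,/\ell\le C\omega n^{-\eta}\log^{3/2}n.$$

For part 4, the expectation of the inner product omits from $a(\tau)'\Sigma a(\tau')$ the pairs $(i,j)$ in different blocks. Each block contributes at most $CW^{-2}\sum_{k\ge1}k(1+k/L)^{-3}\le CL^2/W^2$. The total bias is therefore at most $C\omega^2L/\ell$.

The inner product equals $Z'QZ$, where $Q$ is block diagonal with at most $CW/\ell$ nonzero blocks. Each block has rank one and norm at most $C\ell/W^2$. As a quadratic form in $\epsilon$, it has a matrix $A$ with $\|A\|\le C\omega^2\ell/W$ and $\|A\|_F\le C\omega^2\sqrt{\ell/W}$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1), which extends to infinite sums by truncation, states that

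$$\mathbb P(|\epsilon'A\epsilon-\mathbb E\epsilon'A\epsilon|>x)\le2\exp\{-c\min(x^2/\|A\|_F^2,\ x/\|A\|)\}.$$

Taking $x=\varepsilon_n\omega^2/2$ and a union bound over $G\times G$ completes the proof. ∎

**Lemma A.3.** *Let $X_1,\dots,X_J$ be independent centered random vectors in $\mathbb R^k$, with $J,k\le n^C$. Suppose each coordinate of each $X_j$ has standard deviation at most $n^{-c}$ and sub-Gaussian norm at most $C$ times that standard deviation. Let $\mathcal G$ be centered Gaussian with variances in $[c,C]$ and covariances within $n^{-c}$ of those of $\sum_jX_j$. Let $F$ be the distribution function of $\|\mathcal G\|_\infty$. Then*

$$\sup_x\Big|\mathbb P\big(\|\textstyle\sum_jX_j\|_\infty\le x\big)-F(x)\Big|\to0,\qquad\sup_x\{F(x+\varepsilon)-F(x)\}\le C\varepsilon\sqrt{\log n}.$$

**Proof of Lemma A.3.** Apply Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017) to the vectors $\sqrt JX_j$, with their constant $B_n=C\sqrt Jn^{-c}$. It bounds the Kolmogorov distance to the Gaussian law with matching covariance by $C(n^{-2c}\log^7n)^{1/6}$. Proposition 2.1 of Chernozhukov, Chetverikov, Kato and Koike (2022) bounds the distance between the two Gaussian laws by $C(n^{-c}\log^2n)^{1/2}$. The last claim is Nazarov's inequality, Lemma A.1 of the former paper. ∎

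### A.2 Finite-Sample Results

**Proof of Theorem 1.** Let $\pi_k^\circ$ be the smallest element of $H\cup\{N+1\}$ that is at least $r_k$. This vector depends only on $H$, $D$ and the proposals. By Lemma A.1(ii), it is a schedule whenever the corridor contains $m$.

The blocks of $\pi^\circ$ are unions of spells. Given $(H,D,r)$, Lemma A.1(i) therefore shows that the law of $Z$ is invariant under sign changes of these blocks. Put $T_j^\circ=T(\xi^{j,\pi^\circ}\circ Z)$. Then

$$T(Z),T_1^\circ,\dots,T_B^\circ\ \text{ are exchangeable.}\tag{A.3}$$

Indeed, we may multiply the blocks of $Z$ by further fair signs $\nu^0$ without changing the joint law, and the vectors $\nu^0,\nu^0\circ\nu^1,\dots,\nu^0\circ\nu^B$ are independent and uniform (compare Hemerik and Goeman, 2018). So the p-value computed from the $T_j^\circ$ is valid. As $T_j^*\ge T_j^\circ$, it is at most $\hat p$. This proves (i).

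Given also their absolute values, the nonzero block sums of $a\circ Z$ have independent fair signs. Hoeffding's inequality yields

$$\mathbb P\big(|a'Z|>x\|S^{\pi^\circ}(a\circ Z)\|_2\big)\le2e^{-x^2/2}.\tag{A.4}$$

Part (ii) follows from $\|S^{\pi^\circ}(a\circ Z)\|_2\le\|a\circ Z\|_\star$. ∎

**Proof of Theorem 2.** Condition on $(H,D,|Z|)$, and let $A_k$ be the sum of $a_i|Z_i|$ over spell $k$. By Lemma A.1, the spells have constant, independent, fair signs. So $a'Z$ is a Rademacher sum with conditional variance $\sum A_k^2$. Each run is a union of spells of one sign, whence $\sum R_j^2\ge\sum A_k^2$. Hoeffding's inequality gives (i).

Put $\zeta_j=1$ if spells $j-1$ and $j$ have the same sign, and $\zeta_j=-\gamma$ otherwise. The $\zeta_j$ are independent with mean $\kappa=(1-\gamma)/2$, and

$$\hat\Omega_\gamma=\sum_kA_k^2+2\sum_{k<l}A_kA_l\prod_{j=k+1}^l\zeta_j.$$

The conditional mean is $\sum_{k,l}\kappa^{|k-l|}A_kA_l$. It is at least $\sum A_k^2$ because all terms are nonnegative. Using $2A_kA_l\le A_k^2+A_l^2$, it is at most $\frac{1+\kappa}{1-\kappa}\sum A_k^2=\frac{3-\gamma}{1+\gamma}\sum A_k^2$. Taking expectations gives (ii). ∎

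**Proof of Theorem 3.** Let $E_i=\hat m(\tau_i)-m(\tau_i)$ and $\Delta=\sup_{[0,1]}|\hat m-m|$, so that $Z=\hat Z+E$. Whenever the corridor contains $m$, the vector $\pi^\circ$ is a schedule, and so

$$\lambda\|S^{\pi^\circ}(a(\tau)\circ E)\|_2\le\lambda\Delta\big\||a(\tau)|\big\|_\star\le\theta\Delta.\tag{A.5}$$

We claim that there is an event of probability at least $1-\alpha$, not involving the corridor, on which a corridor containing $m$ implies

$$|a(\tau)'Z|\le q(\tau)+\theta\Delta\quad\text{for all }\tau\in G.\tag{A.6}$$

For the variable-width band, use (A.4) with $x=\lambda$ and a union bound over $G$. The triangle inequality and (A.5) then give (A.6).

For the bootstrap band we may assume $k_0\le B$. By (A.3), $T(Z)$ is at most the $k_0$-th smallest $T_j^\circ$ with probability at least $k_0/(B+1)\ge1-\alpha+\beta$. The signs $\nu^j$ are independent of $(E,\pi^\circ,D)$. So by Hoeffding's inequality, except with probability $2B|G|e^{-\lambda^2/2}=\beta$,

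$$T(\xi^{j,\pi^\circ}\circ E)\le\lambda\max_{\tau\in G}\|S^{\pi^\circ}(a(\tau)\circ E)\|_2\quad\text{for all }j.\tag{A.7}$$

Since $T$ is a seminorm, (A.5) and (A.7) give $T_j^\circ\le T_j^*+\theta\Delta$ for all $j$. This proves (A.6).

Adding the bias and interpolation errors to (A.6) gives $|\hat m-m|\le b+q+\theta\Delta$ on all of $[0,1]$. If $\theta<1$, taking suprema yields $\Delta\le\max_G(b+q)/(1-\theta)$. Substituting back gives $|\hat m-m|\le w$. A union bound over $\mathcal T$ handles the automatic band. ∎

**Proof of Proposition 1.** Let $P_\mu$ be the law of independent $N(\mu,1)$ observations, and let $\mathcal E_n$ be the event that the band contains the zero function. White noise belongs to both classes. If the width tends to zero for all $|\mu|\le M_0$, then coverage of $\mu$ implies $\limsup_nP_\mu(\mathcal E_n)\le\alpha$ for $0<|\mu|\le M_0$.

For (i), take $m=0$ and let the errors be white noise plus an independent Gaussian AR(1) process with variance $\sigma^2$. As its coefficient tends to one with $n$ fixed, the law of the data converges in total variation to the mixture of $P_\mu$ over $\mu\sim N(0,\sigma^2)$. This mixture therefore gives $\mathcal E_n$ probability at least $1-\alpha$. Fatou's lemma yields $1-\alpha\le\alpha+\mathbb P(|N(0,\sigma^2)|>M_0)$, which fails for small $\sigma$.

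For (ii), take $m=0$ and $\mu=M_0$. With probability $1-\varepsilon$ let the errors have law $P_\mu$, and otherwise let them all equal $-\mu(1-\varepsilon)/\varepsilon$. This is a stationary Markov chain with mean zero and positive autocorrelations. Coverage yields $1-\alpha\le(1-\varepsilon)\alpha+\varepsilon$, which fails for small $\varepsilon$. ∎

### A.3 Asymptotic Results

**Proof of Proposition 2.** Condition on $D$. If $r+\bar d>N$, the bound on $d(r)$ is trivial. Otherwise we show that it fails with probability at most $Ce^{-c\log^2n}$, and then take a union bound over $r$.

(i) Let the variances be at least $c_0$. Among observations $r,\dots,r+\bar d-1$, select $k\ge c\log^2n$ that are at least $C_0L$ apart. Recall that $|\Sigma_{ij}|\le C(1+|i-j|/L)^{-3}$. For a large constant $C_0$, the selected errors thus have covariance eigenvalues in $[c_0/2,C]$.

Write them as $\sqrt{c_0/2}\,X+X'$, with $X$ standard normal and $X'$ an independent centered Gaussian vector. Except with probability $e^{-ck}$, we have $\|X'\|_2^2\le Ck$. At least half of the entries of $X'$ are then bounded by a constant. Given $X'$, each corresponding error exceeds $2M_0$ independently with probability at least $c$. The same holds for falling below $-2M_0$. Except with probability $Ce^{-ck}$ both events occur, and the deadline has then passed.

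(ii) We first construct finitely many cubes in $\mathbb R^{2p}$ with the following property: once complete windows have visited all of them, every $\phi$ is certified.

Let $x_i=(1,i,\dots,i^{p-1})$ for $i=1,\dots,p^2$. Any $p$ of these vectors are linearly independent, so a unit vector is orthogonal to at most $p-1$ of them. Hence, for any unit vectors $v_1,\dots,v_p$, some $i$ has $\min_k|v_k'x_i|>0$. By compactness, some $i$ has $\min_k|v_k'x_i|\ge\varepsilon$, with $\varepsilon>0$ depending only on $p$.

Take the $2^pp^2$ cubes of half-side one with centers

$$(z_t,z_{t-1},\dots,z_{t-p+1})=Ax_i,\qquad z_{t+k}=\pm A^k\quad(k=1,\dots,p),$$

where $A$ is a large constant. If the true errors lie in a cube, all compatible errors lie within $2M_0+1$ of its center in each coordinate.

Given $\phi$, apply the preceding bound to the normalized nonzero vectors among $(\phi_k,\dots,\phi_p,0,\dots,0)$. If $A\varepsilon>\sqrt p(2M_0+1)$, then for some $i$ each $U_k$ either vanishes identically or has a fixed sign over all compatible errors. For $A$ large in terms of $\Lambda$ and $M_0$, each $V_k$ has the sign of the center value $\pm A^k$. One choice of these signs therefore certifies $\phi$.

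Now consider $k\ge c\log^2n$ disjoint complete windows among observations $r,\dots,r+\bar d-1$, omitting one that starts at date 1. For each window consider the $p$ errors just before it. By the Hanson–Wright inequality and $L=1$, the squares of all these errors sum to at most $Ck$, except with probability $2e^{-ck}$. At least $k/2$ windows are then preceded by a state in a fixed bounded set.

Given the past and such a state, the window lies in a given cube with probability at least some $c'>0$, by the lower bound on the densities. By successive conditioning, the probability that there are $k/2$ such windows and that all miss the cube is at most $(1-c')^{k/2}$. A union bound over the cubes finishes the proof. ∎

**Proof of Theorem 4.** Work on the event of Lemma A.2, and put $\varrho=h^2+\omega\sqrt{\log n}$. Part 1 gives $\Delta\le C\varrho$. For both bands $\lambda\le C\sqrt{\log n}$, so part 2 gives $\theta\le\varepsilon_n$ for large $n$.

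(i) As in (A.5), $\lambda\big|\|a(\tau)\circ\hat Z\|_\star-\|a(\tau)\circ Z\|_\star\big|\le\theta\Delta$. Parts 3 and 4 give $\big|\|a(\tau)\circ Z\|_\star-s(\tau)\big|\le(\varepsilon_n+\sqrt{\varepsilon_n})\omega$. Hence $q(\tau)=\lambda s(\tau)+o(\varrho)$ uniformly, and the last term of $w$ is $o(\varrho)$. Finally, $0\le\lambda^2-2\log(1/h)\le C\log\log n$ at either level, and $s(\tau)\le C\omega$. The claim follows.

(ii) Condition on $D$. Let $F$ be the distribution function of $\|\mathcal G\|_\infty$, where $\mathcal G$ is centered Gaussian with covariances $a(\tau)'\Sigma a(\tau')/\omega^2$.

In the expansion of $a(\tau)'Z/\omega$, the coefficient of each $\epsilon_t$ with $t\ge1$ is at most $CW^{-1/2}$ in absolute value. For $t\le0$ it is at most $CW^{-1/2}(1+|t|/L)^{-2}$. The terms with $t\le0$ thus form a single sub-Gaussian summand with variance at most $CL/W\le Cn^{-4\eta}$. By Lemma A.3, $F(T(Z)/\omega)$ converges in law to the uniform distribution.

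Let $q^r$ be the $k_0$-th smallest of the variables $T(\xi^{j,r}\circ Z)$. Given the data, parts 3 and 4 of Lemma A.2 allow us to apply Lemma A.3 to the sums $\sum_k\nu_k^jS^r_{\tau,k}/\omega$. As $B\to\infty$ and $k_0/B\to1-\alpha$, we obtain $F(q^r/\omega)\to1-\alpha$ in probability. By the anticoncentration bound in Lemma A.3,

$$\mathbb P\big(T(Z)\le q^r+x\varepsilon_n\omega\sqrt{\log n}\big)\to1-\alpha\quad\text{for each fixed }x\ge0.\tag{A.8}$$

The proof of Theorem 3 can be repeated with the schedule $r$ in place of $\pi^\circ$, using (A.8) with $x=0$ in place of exchangeability. This gives coverage at least $1-\alpha-o(1)$.

Now let $h^2\le n^{-\eta}\omega$, so that $\Delta\le C\omega\sqrt{\log n}$. Moving from $r$ to another schedule changes the block sums of $a(\tau)\circ E$ by at most $C\Delta\bar d/\ell$ in $\ell_1$ norm. Combine this with part 3 of Lemma A.2, and with (A.5) and (A.7) for the schedule $r$. For all $j$ we get

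$$T_j^*\le T(\xi^{j,r}\circ Z)+\varepsilon_n\omega+\theta\Delta+C\Delta\bar d/\ell\le T(\xi^{j,r}\circ Z)+C\varepsilon_n\omega\sqrt{\log n}.$$

Also $q^r\le C\omega\sqrt{\log n}$ with probability tending to one, because $F(C\sqrt{\log n})\to1$. Therefore $\max w\le q^r+C\varepsilon_n\omega\sqrt{\log n}$. Coverage implies $T(Z)\le\max w+Ch^2$, so by (A.8) its probability is at most $1-\alpha+o(1)$. ∎

**Proof of Theorem 5.** (i) Take a power of two $h\asymp(L\log n/n)^{1/5}$. Then $nh/L\ge cn^{4\delta/5}$. With $\eta=\delta/6$, the ratio of the upper to the lower limit for $\ell$ in (3) diverges. So for large $n$ some pair in $\mathcal T$ satisfies (3). The automatic band lies inside the corresponding band, whose width is $O_p(h^2+\omega\sqrt{\log n})=O_p(h^2)$ by Theorem 4(i).

(ii) Let $h=(L\log n/n)^{1/5}$ and $\rho=1-1/L$. Let $\chi$ be a smooth nonnegative function supported in $[0,1]$ with maximum one. Put

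$$m_j(\tau)=c_0h^2\chi(\tau/h-2j+1),\qquad j=1,\dots,J=\lfloor1/(2h)\rfloor-1.$$

For small $c_0$ these trends satisfy Assumption 1. The precision matrix of $z$ is tridiagonal, so the vectors $(m_j(t/n))_t$ are orthogonal in its inner product. Since $1-\rho^2\ge1/L$ and $nh\ge L$, their squared norms are

$$\frac{1}{1-\rho^2}\sum_{t\ge2}\Big\{m_j\Big(\frac tn\Big)-\rho\,m_j\Big(\frac{t-1}n\Big)\Big\}^2\le Cc_0^2\,\frac{nh^5}{L}=Cc_0^2\log n.$$

The chi-square divergence of the uniform mixture of these $J$ laws from the law under $m=0$ is therefore at most $n^{Cc_0^2}/J$. As $J\ge n^{\delta/6}$ for large $n$, it tends to zero when $c_0$ is small.

Under the mixture, the band contains some $m_j$ with probability at least $1-\alpha$. The same then holds under $m=0$, up to $o(1)$. With probability at least $1-2\alpha-o(1)$, the band thus contains both zero and some $m_j$, and its maximal width is at least $c_0h^2$. ∎
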